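# THE COST OF AN UNKNOWN LIPSCHITZ CONSTANT IN STOCHASTIC MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the complexity of $g$-pseudomonotone stochastic mixed variational inequalities depends on the mean-square Lipschitz modulus $\ell$ of the sampled mappings when $\ell$ is unknown. With batches of order $k(\ln k)^{1+b}$, the line search algorithm of He and Long can need $\exp(c\ell^2/(\ln\ell)^b)$ iterations to reach a fixed tolerance from a fixed starting point. The example is planar, and its sampled mappings are monotone. For the same batches, a lower bound $\exp(\ell^{1-o(1)})$ holds for every stepsize rule that respects fixed caps on the steps and keeps the update step away from zero on noise-free data. No preset sample rate makes such a method quasi-polynomial in $\ell$. We then give an algorithm that needs only its oracle budget $T$ and returns a point with mean squared natural residual $O((\ell^4D^2+\ell^2\delta_*^2)/\sqrt T)$. Here $D$ is the initial distance to a solution and $\delta_*^2$ is the variance there. Among methods given only a budget, this bound cannot be improved uniformly over all problems by more than an absolute factor.

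**Key words:** *stochastic mixed variational inequality, line search, unknown Lipschitz constant, oracle complexity, lower bound*

**Mathematics Subject Classification:** *65K15, 90C33, 90C15, 90C60*

## 1 Introduction

Let $g:\mathbb R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $F(x):=\mathbb E[f(x,\xi)]$ be the mean of a random mapping on $\mathbb R^n$. The stochastic mixed variational inequality (SMVI) asks for $x^*\in\operatorname{dom}g$ with

$$\langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$

An oracle call is one evaluation of $f$. Accuracy is measured by the mean square of the natural residual $H(x):=\|x-\operatorname{prox}_g[x-F(x)]\|$.

Iusem et al. [9] and Boţ et al. [4] showed that mini-batch extragradient and forward-backward-forward methods reach tolerance $\tau$ on pseudomonotone stochastic variational inequalities with about $\tau^{-2}$ calls. Alacaoglu and Kim [2] obtained this order for a wider nonmonotone class. For monotone problems, Ji et al. [11] and Alacaoglu [1] lowered it to about $\tau^{-1}$. These methods set their steps from the Lipschitz constant. To dispense with it, Iusem et al. [10] introduced a line search on the sampled operator, and described the extra cost as the dimension times the logarithm of the Lipschitz constant. Further line search methods appear in [15, 17].

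He and Long [8] extended this approach to the $g$-pseudomonotone SMVI. For the sample rate

$$N_k=\mathcal N\lceil(k+\lambda)(\ln(k+\lambda))^{1+b}\rceil,\tag{1.2}$$

where we take $\mathcal N\in\mathbb N$, $b>0$ and $\lambda>2$, their Theorem 4.2 has the form

$$\min_{i\le k}\mathbb E[H(x^i)^2]\le\frac{a_0\ell^2}{k+1}\left(\|x^0-x^*\|^2+a_1\delta_4(x^*)^2+a_2M\right).\tag{1.3}$$

Here $\ell^2$ is the second moment of the Lipschitz modulus of $f(\cdot,\xi)$, $\delta_4(x^*)$ is the $\mathcal L^4$-norm of the noise at $x^*$, and $a_2$ is at least of order $\ell^2$. The constant

$$M:=\sup_k\mathbb E\|x^k-x^*\|^2$$

is estimated only in terms of the first $k_0$ iterates, with $k_0$ exponentially large [8, Remark 4.4]. So (1.3) leaves open what it costs not to know $\ell$.

Related effects are known in optimization. Yang et al. [16] proved that gradient descent with untuned preset steps can depend exponentially on the Lipschitz constant: the iterates are thrown far away and return slowly. Our examples follow this pattern. Theirs, however, is caused by steps that are too long for the mean operator, which a line search is designed to prevent. Carmon and Hinder [5], Attia and Koren [3], and Khaled and Jin [12] proved limits on parameter-free convex minimization by hiding a large parameter in a rare event. We use that device in Sections 3.3 and 4.2.

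**Contributions.** Write $D:=\|x^0-x^*\|$, and let $\delta_*^2$ be the variance of the oracle at $x^*$.

(a) For any fixed admissible parameters and the rate (1.2), the algorithm of [8] can need $\exp(c\ell^2/(\ln\ell)^b)$ iterations to reach a fixed tolerance, and $M$ can be equally large. In the example $n=2$, $\delta_*=0$, $D$ is independent of $\ell$, and each sampled mapping is monotone and $\ell$-Lipschitz. The result also covers Algorithm 1 of [10].

(b) We consider all stepsize rules whose extrapolation and update steps are at most 1 and 2, and whose update step stays away from zero on noise-free data. With the rate (1.2), each can need $\exp(c\ell/(\ln\ell)^{(1+b)/2})$ iterations. With any preset rate, its sample complexity is not quasi-polynomial in $\ell$.

(c) We give an algorithm that uses at most $T$ calls, knows no problem constant, and returns $\hat x$ with $\mathbb E[H(\hat x)^2]\le C(\ell^4D^2+\ell^2\delta_*^2)/\sqrt T$. The constant $C$ is absolute, and only second moments are assumed. This is the best that (1.3) could give with $M=D^2$ and $k=\sqrt T$.

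(d) For the point returned by a method given only its budget, the bound in (c) is minimax optimal up to an absolute factor. The powers $\ell^4$ and $\ell^2$ cannot be lowered even at the price of a slower rate in $T$. When $\ell$ is known, both drop by a factor $\ell^2$.

Section 2 fixes the assumptions. Section 3 proves (a) and (b), Section 4 proves (c) and (d), and Section 5 concludes.

## 2 Preliminaries

For a batch $\xi^N=\{\xi_j\}_{j=1}^N$, let $\widehat F(x,\xi^N):=\frac1N\sum_jf(x,\xi_j)$. Set $\delta(x)^2:=\mathbb E\|f(x,\xi)-F(x)\|^2$. An i.i.d. batch independent of $x$ thus has mean squared error $\delta(x)^2/N$. A *problem* consists of $f$, $g$ and a starting point $x^0$ satisfying the following assumptions of [8].

**Assumption 2.1** (A0). There is a measurable $\mathcal L(\xi)\ge1$ with $\mathbb E[\mathcal L(\xi)^2]\le\ell^2$ such that $f(\cdot,\xi)$ is $\mathcal L(\xi)$-Lipschitz on $\mathbb R^n$. Moreover, $\mathbb E\|f(x,\xi)\|^2<\infty$ for some $x$.

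**Assumption 2.2** (A1). Problem (1.1) has a solution $x^*$.

**Assumption 2.3** (A2). $F$ is $g$-pseudomonotone: for $x,y\in\operatorname{dom}g$,
$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+g(y)-g(x)\ge0.$$

We say that such a problem has *modulus* $\ell$. We denote by $L\in[1,\ell]$ any Lipschitz constant of $F$, and put
$$\delta_*:=\delta(x^*),\qquad V:=\ell D+\delta_*.$$

**Lemma 2.1.** *Under (A0) and (A1), for all $x,y,u\in\mathbb R^n$ and $\alpha\in(0,1]$:*

(i) $\delta(x)\le\delta_*+\ell\|x-x^*\|\le V+\ell\|x-x^0\|$;

(ii) $|H(x)-H(y)|\le3L\|x-y\|$, *and in particular* $H(x^0)\le3LD$;

(iii) $\big|\,\|x-\operatorname{prox}_g[x-u]\|-H(x)\big|\le\|u-F(x)\|$;

(iv) $\alpha H(x)\le\|x-\operatorname{prox}_{\alpha g}[x-\alpha u]\|+\alpha\|u-F(x)\|$.

*Proof.* The variance of $f(x,\xi)-f(x^*,\xi)$ is at most $\ell^2\|x-x^*\|^2$, so Minkowski's inequality gives (i). Parts (ii) and (iii) follow from the nonexpansiveness of the proximal mapping. For (iv), use in addition that $\alpha^{-1}\|x-\operatorname{prox}_{\alpha g}[x-\alpha F(x)]\|$ is nonincreasing in $\alpha$ [8, Lemma 2.2]. □

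## 3 Lower Bounds for Line Search

### 3.1 Algorithm

Throughout this section $g=0$, so $H=\|F\|$. The method of [8] then reads as follows.

**Algorithm 1** (Backward-forward algorithm with line search, $g=0$)

**Initialization:** Choose $\beta\in(0,2]$, $\mu\in(0,1/\sqrt3)$, $\gamma\in(0,1]$, $\theta\in(0,1)$ and a sample rate $\{N_k\}$.

**Step 1.** Draw a batch $\xi^k$ of size $N_k$, drawing again if $\widehat F(x^k,\xi^k)=0$.

**Step 2.** With $y(\alpha):=x^k-\alpha\widehat F(x^k,\xi^k)$, let $\alpha_k$ be the largest $\alpha\in\{\gamma,\gamma\theta,\gamma\theta^2,\dots\}$ such that
$$\alpha\|\widehat F(y(\alpha),\xi^k)-\widehat F(x^k,\xi^k)\|\le\mu\|y(\alpha)-x^k\|.$$

**Step 3.** Set $y^k:=y(\alpha_k)$, draw an independent batch $\eta^k$ of size $N_k$, and set $x^{k+1}:=x^k-\beta\alpha_k\widehat F(y^k,\eta^k)$.

These ranges contain those of [8], because $(2\beta-\beta^2-\frac12)/(3\beta^2)\le\frac13$. For $\beta=1$, the iterates agree with those of [10, Algorithm 1] on $\mathbb R^n$ as long as $\widehat F(x^k,\xi^k)\neq0$.

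### 3.2 An exponential lower bound with bounded noise

**Example 3.1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $P$ be the projection onto the unit disc. For $\ell\ge2$ put $\nu:=\ell-1$ and
$$f(x,\xi):=P(x)+\mathrm i\nu\xi x,\qquad\mathbb P(\xi=1)=\mathbb P(\xi=-1)=\tfrac12.$$
Both sampled mappings are monotone and $\ell$-Lipschitz. Their mean $F=P$ is the 1-Lipschitz gradient of a convex function. We have $x^*=0$, $\delta_*=0$ and $H(x)=\min\{1,|x|\}$. No batch mean vanishes at a point $x\ne0$, since its inner product with $x$ is positive.

Random bilinear terms are a known cause of divergence for stochastic extragradient methods with fixed batch size; see [6], and [18] for planar examples. Here the batches grow and the stepsize depends on the sample. Define
$$r:=1+\frac1{\min\{\mu/2,\,1/\sqrt3-\mu\}}>4,\qquad c:=\frac{(\beta\gamma\theta\mu)^2}{50000},\qquad\Lambda_k:=\sum_{j<k}\min\Big\{1,\frac{\ell^2}{N_j}\Big\}.$$
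Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$.

**Lemma 3.1** (expansion in one step). *Apply Algorithm 1 to Example 3.1. On the event $|x^k|\ge r$ there is an $\mathcal F_{k+1}$-measurable $m_k\in\mathbb C\setminus\{0\}$ with*
$$|x^{k+1}|\ge|m_k|(|x^k|-4),\qquad\mathbb E\big[|m_k|^{-1}\mid\mathcal F_k\big]\le\exp\big(-2c\min\{1,\ell^2/N_k\}\big).$$

*Proof.* We drop the index $k$ and write $\bar\xi,\bar\eta$ for the two batch averages. Every trial point $y(\alpha)=(1-\mathrm i\alpha\nu\bar\xi)x-\alpha P(x)$ has absolute value at least $r-1$. On $\{|z|\ge r-1\}$ the mapping $(r-1)P$ is a projection onto a disc, so $P$ is $\frac1{r-1}$-Lipschitz there. The ratio $|\widehat F(y(\alpha),\xi)-\widehat F(x,\xi)|/|y(\alpha)-x|$ therefore differs from $\nu|\bar\xi|$ by at most $\frac1{r-1}$.

By the choice of $r$, every trial step with $\alpha\nu|\bar\xi|\le\mu/2$ passes the test, and the accepted step satisfies
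$$\alpha\nu|\bar\xi|\le\frac1{\sqrt3},\qquad\alpha\ge\min\Big\{\gamma,\frac{\theta\mu}{2\nu|\bar\xi|}\Big\}.\tag{3.1}$$

For the accepted step put $a:=\alpha\nu\bar\xi$, $t:=\beta\alpha\nu\bar\eta$ and $m:=1-at-\mathrm it$. Step 3 gives
$$x^{k+1}=mx+\mathrm it\alpha P(x)-\beta\alpha P(y).$$
We have $|t|\le|m|$ and $1=\operatorname{Re}m-a\operatorname{Im}m\le\frac2{\sqrt3}|m|$. Hence $m\neq 0$ and $|x^{k+1}-mx|\le|t|+2\le4|m|$. This proves the first inequality.

Given $\mathcal F_k$ and the first batch, $a$ is fixed and $t$ is symmetric. The values of $|m|^2$ at $\pm t$ are $Q\mp2at$, where $Q:=1+(1+a^2)t^2$. Since $a^2\le\frac13$, their product satisfies
$$\Delta^2:=1+2(1-a^2)t^2+(1+a^2)^2t^4\ge Q\ge1+t^2.$$
It follows that
$$\left[\frac{(Q-2at)^{-1/2}+(Q+2at)^{-1/2}}2\right]^2=\frac{Q+\Delta}{2\Delta^2}\le\frac12+\frac1{2\sqrt{1+t^2}}\le1-\frac{\min\{1,t^2\}}8.$$
Thus $\mathbb E[|m|^{-1}\mid\mathcal F_k]\le1-\frac1{16}\mathbb E[\min\{1,t^2\}\mid\mathcal F_k]$.

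Markov's inequality gives $\mathbb P(\bar\xi^2\le2/N)\ge\frac12$. Since $\mathbb E\bar\eta^4\le3/N^2$, the Paley–Zygmund inequality gives $\mathbb P(\bar\eta^2\ge1/(2N))\ge\frac1{12}$. When both of these independent events occur, (3.1) and $\nu\ge\ell/2$ yield
$$\min\{1,t^2\}\ge\min\Big\{1,\frac{\beta^2\gamma^2\nu^2}{2N},\frac{\beta^2\theta^2\mu^2}{16}\Big\}\ge\frac{(\beta\gamma\theta\mu)^2}{64}\min\Big\{1,\frac{\ell^2}N\Big\}.$$
The second inequality follows because $16\cdot24\cdot64<25000$. □

**Theorem 3.2** (exponential escape). *Apply Algorithm 1 to Example 3.1 with any sample rate and $D=|x^0|\ge r$. For every $K\in\mathbb N$,*
$$\mathbb P\big(|x^k|\ge re^{c\Lambda_k}\ \text{for all }k\le K\big)\ge1-\frac rD\sum_{k=0}^Ke^{-c\Lambda_k}.$$

*Proof.* Let $\sigma$ be the first index with $|x^\sigma|<r$. Put $\pi_k:=\prod_{j<k}|m_j|^{-1}$ for $k\le\sigma$, and $\pi_k:=0$ for $k>\sigma$. Lemma 3.1 gives $\mathbb E\pi_k\le e^{-2c\Lambda_k}$ and, by induction,
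$$\pi_k|x^k|\ge D-4\sum_{j<k}\pi_j,\qquad k\le\sigma.\tag{3.2}$$
By Markov's inequality, the event $r\sum_{k\le K}e^{c\Lambda_k}\pi_k\le D$ has at least the stated probability. On this event, since $r>4$, the right side of (3.2) is at least $re^{c\Lambda_k}\pi_k$ for $k\le K$. Hence $|x^k|\ge re^{c\Lambda_k}\ge r$ for $k\le\min\{K,\sigma\}$, which forces $\sigma>K$. □

**Corollary 3.3** (iteration complexity). *Fix the parameters of Algorithm 1, the rate (1.2) and $\varepsilon\in(0,1)$. There are $D,c_1>0$, independent of $\ell$, such that the following holds in Example 3.1 for $|x^0|=D$ and all large $\ell$. With probability at least $1-\varepsilon$,*
$$H(x^k)=1\quad\text{for all }k\le\exp\big(c_1\ell^2/(\ln\ell)^b\big).$$
*Moreover, $M\ge(1-\varepsilon)\exp(2c_1\ell^2/(\ln\ell)^b)$.*

*Proof.* Let $k_1:=\lfloor\ell\rfloor$ and $k_2:=\lceil\ell^4\rceil$. For large $\ell$ we have $N_j\le\ell^2$ when $j<k_1$, so $\Lambda_k=k$ for $k\le k_1$. When $\ell^2\le j<k_2$, we have $\ell^2\le N_j\le C'j(\ln\ell)^{1+b}$ with $C'$ independent of $\ell$. Summing over these $j$ gives $c\Lambda_{k_2}\ge c_1\ell^2/(\ln\ell)^b$ for some $c_1>0$.

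Take $K:=\lfloor e^{c\Lambda_{k_2}}\rfloor$. For large $\ell$ we have $K\ge k_2$ and
$$\sum_{k=0}^Ke^{-c\Lambda_k}\le\frac1{1-e^{-c}}+k_2e^{-ck_1}+Ke^{-c\Lambda_{k_2}}\le\frac2c+2.$$
Both claims follow from Theorem 3.2 with $D:=r(2/c+2)/\varepsilon$. □

### 3.3 Other stepsize rules and sample rates

One might try to repair Algorithm 1 with nonincreasing steps, a test on each sample, a variance estimate, or a common batch for both evaluations. The next definition allows such changes.

**Definition 3.4.** Let $\zeta_1,\zeta_2,\dots$ be an i.i.d. stream of samples, let $S:\mathbb N\to\mathbb N$ be nondecreasing, and let $\omega\in(0,2]$. A method is of *type* $(S,\omega)$ if the following two conditions hold.

(i) For some nonempty finite batches $\xi^k,\eta^k$ from the stream,
$$y^k=x^k-\alpha_k\widehat F(x^k,\xi^k),\qquad x^{k+1}=x^k-\omega_k\widehat F(y^k,\eta^k),\qquad\alpha_k\in[0,1],\ \omega_k\in[0,2].$$

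(ii) Suppose that the first $S(k+1)$ samples all give the same 2-Lipschitz mapping, and that it has no zero among $x^0,\dots,x^k$. Then $\xi^k$ and $\eta^k$ are taken from these samples, and $\omega_k\ge\omega$.

Subject to this, the steps and batches may depend in any way on the sampled mappings. Algorithm 1 is of type $(S,\omega)$ with
$$S(k)=2\sum_{j<k}N_j\tag{3.3}$$
and $\omega=\beta\min\{\gamma,\theta\mu/2\}$.

**Example 3.2.** Let $n=2$, $\ell\ge4$, $R\ge1$, $\mathbf 1:=(1,1)$ and $x^0:=(96,96)$. Let $F$ be the projection onto $[-1,1]\times[-3,3]$, and let $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=\ell^{-2}$. Define
$$q(x):=\tfrac18\max\big\{0,\min\{x_1,\,R-2x_1+x_2\}\big\},\qquad f(x,\xi):=F(x)+(\ell^2\xi-1)q(x)\mathbf 1.$$
The mean is $F$, the 1-Lipschitz gradient of a convex function. We have $x^*=0$ and $\delta_*=0$. The mapping $q\mathbf 1$ is $\frac{\sqrt{10}}8$-Lipschitz, so we may take $\mathcal L(\xi)=2+\ell^2\xi/2$. Its root mean square is at most $2+\ell/2\le\ell$, for every $R$.

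The typical sample $f(\cdot,0)$ drives the iterates geometrically fast into a distant region where $q=0$. The oracle is exact there, so later samples are of no help.

**Theorem 3.5** (arbitrary stepsize rules). *Let a method be of type $(S,\omega)$, let $t\in\mathbb N$, and take $R:=e^{\omega t/32}$ in Example 3.2. With probability at least $1-S(t)/\ell^2$,*
$$H(x^k)^2=10\quad\text{for all }k\le R/32.$$

*Proof.* We work on the event $\zeta_1=\dots=\zeta_{S(t)}=0$, which has at least the stated probability. Use the coordinates $w:=2x_1-x_2$ and $s:=(x_1-x_2)/2$, so that $x=(w-2s,w-4s)$.

Call a point *good* if $w\ge96$ and $0\le s\le w/8$. At a good point, $\frac34w\le x_1\le w$ and $x_2\ge w/2$. Hence $F(x)=(1,3)$ and $f(x,0)=(1-q(x),3-q(x))\ne0$. Subtracting $a(1-q,3-q)$ from any point has the effect
$$(w,s)\mapsto(w+a(1+q),\ s+a).\tag{3.4}$$

The point $x^0$ is good, with $s^0=0$. Put $\rho:=3\omega/32$. Suppose that $k+1\le R/32$, that $x^0,\dots,x^k$ are good, that $s^k\le2k$, and that either $k<t$ or $w^k\ge R$. We claim that $x^{k+1}$ is good, $s^{k+1}\le2k+2$, $w^{k+1}\ge w^k$, and
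$$w^{k+1}\ge(1+\rho)w^k\qquad\text{if }w^k\le R/2,\tag{3.5}$$
$$R+1-w^{k+1}\le(1-\rho)(R+1-w^k)\qquad\text{if }R/2<w^k<R.\tag{3.6}$$
Write $w:=w^k$, and let $w'$ be the $w$-coordinate of $y^k$. In each case below both moves have the form (3.4) with $q\geq0$. Thus $w$ does not decrease, and the new $s$-coordinates are at most $2k+2\le R/16$.

*Case 1: $w\ge R$.* Here $q(x^k)=0$, so every sampled mapping equals $(1,3)$ at $x^k$. By (3.4), $y^k$ is good and $w'\ge R$. Every sampled mapping therefore equals $(1,3)$ at $y^k$ too, and $x^{k+1}$ is good.

In the other two cases $k<t$. By Definition 3.4(ii), both batch means equal $f(\cdot,0)$ and $\omega_k\ge\omega$.

*Case 2: $w\le R/2$.* We have $9\le\frac3{32}w\le q(x^k)\le\frac18w$. By (3.4), $y^k$ is good and $w\le w'\le\frac54w$. Both $y_1^k$ and $R-w'$ are then at least $\frac34w$, so $q(y^k)\ge\frac3{32}w\ge9$. Hence $x^{k+1}$ is good and (3.5) holds.

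*Case 3: $R/2<w<R$.* Both new points are good because their $s$-coordinates are at most $R/16$. Put $v:=R-w<w$. Since $q(x^k)\le v/8$, we have $R-w'\ge\frac78v-1$. Also $y_1^k\ge\frac34v$. Therefore
$$1+q(y^k)\ge1+\tfrac18\big(\tfrac34v-1\big)\ge\tfrac3{32}(v+1),$$
which gives (3.6). The claim is proved.

By induction, $x^k$ is good for $k\le\min\{t,R/32\}$. It remains to show that $w^t\ge R$ when $t\le R/32$, since Case 1 then continues the induction up to $R/32$.

Suppose $w^t<R$, and let $t_1$ be the number of $k<t$ with $w^k\le R/2$. From (3.5), $(1+\rho)^{t_1}<R$, so $t_1<2\ln R/\rho$. From (3.6), $1<R(1-\rho)^{t-t_1}$, so $t-t_1<\ln R/\rho$. Adding these gives $t<3\ln R/\rho=t$, a contradiction. □

For a given method, let $K(\ell)$ be the supremum over $R\ge1$ of the first index $k$ with $\mathbb E[H(x^k)^2]\le1$ in Example 3.2. Infinite values are allowed, with $S(\infty):=\infty$.

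**Corollary 3.6** (arbitrary sample rates). *Let a method be of type $(S,\omega)$, with $S$ given by (3.3) and with $\{N_k\}$ and $\omega$ independent of $\ell$.*

(i) *For the rate (1.2), there is $c_2>0$ such that $K(\ell)\ge\exp\big(c_2\ell/(\ln\ell)^{(1+b)/2}\big)$ for all large $\ell$.*

(ii) *For every rate and every $A>0$, there are arbitrarily large $\ell$ with $S(K(\ell))>\exp((\ln\ell)^A)$.*

*Proof.* If $2S(t)\le\ell^2$, Theorem 3.5 gives $\mathbb E[H(x^k)^2]\ge5$ for $k\le e^{\omega t/32}/32$. Hence
$$K(\ell)\ge E(t):=\lceil e^{\omega t/32}/32\rceil.$$
For (1.2) we have $S(t)=O(t^2(\ln t)^{1+b})$, which proves (i).

Suppose (ii) fails for some $A$. Taking $\ell=\sqrt{2S(t)}\le S(t)$, we obtain $\ln\ln S(E(t))\le A\ln\ln S(t)$ for all large $t$. Start from a large $t_0$ and put $t_{j+1}:=E(t_j)\ge t_j^2$. Then $\ln\ln S(t_j)=O(A^j)$. On the other hand, $S(t)\ge t$ gives
$$\ln\ln S(t_{j+2})\ge\ln\ln E(E(t_j))\ge\frac{\omega t_j}{64}\ge\frac{\omega}{64}\,2^{2^j}.$$
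These bounds are incompatible for large $j$. □

**Remark 3.7.** These results concern the constant in front of $\tau^{-2}$. They do not contradict the order in $\tau$ stated in [8, 10] for a fixed problem. Both examples have $L=1$, so the blow-up comes from the growth of the noise with $\|x\|$ and not from the mean operator.

## 4 Optimal Dependence on the Lipschitz Modulus

### 4.1 Algorithm and oracle complexity

We return to general $g$. Our building block is the mini-batch form [4] of Tseng's method [14]. The routine $\mathrm{FBF}(\alpha,K,N)$ starts at $x^0$ and performs $K$ iterations
$$y^k=\operatorname{prox}_{\alpha g}[x^k-\alpha\widehat F(x^k,\xi^k)],\qquad x^{k+1}=y^k+\alpha\big(\widehat F(x^k,\xi^k)-\widehat F(y^k,\eta^k)\big)$$
with independent batches of size $N$. It returns $z$ chosen uniformly from $x^0,\dots,x^{K-1}$. The following estimate is standard in kind, and we prove it to track the constants.

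**Lemma 4.1** (a correctly tuned run). *Assume (A0)–(A2), $\alpha L\le\frac18$ and $\alpha^2\ell^2K/N\le\frac1{64}$. Then*
$$\mathbb E[H(z)^2]\le\frac{7V^2}{\alpha^2\ell^2K},\qquad\mathbb E\|z-x^0\|^2\le\frac{6V^2}{\ell^2}.$$

*Proof.* Let $e_k$ and $e_k'$ be the batch errors at $x^k$ and $y^k$. All iterates are square integrable by Lemma 2.1(i) and induction. For some $p^k\in\partial g(y^k)$ we have $x^k-x^{k+1}=\alpha(F(y^k)+p^k+e_k')$. Convexity of $g$ and (A2) give $\langle F(y^k)+p^k,y^k-x^*\rangle\ge0$. Therefore
$$\begin{aligned}\|x^{k+1}-x^*\|^2&=\|x^k-x^*\|^2-\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2-2\langle x^k-x^{k+1},y^k-x^*\rangle\\&\le\|x^k-x^*\|^2-\tfrac{61}{64}\|x^k-y^k\|^2+3\alpha^2(\|e_k\|^2+\|e_k'\|^2)-2\alpha\langle e_k',y^k-x^*\rangle.\end{aligned}$$
The last term has mean zero. Put
$$u_k:=\mathbb E\|x^k-x^*\|^2+\frac{\delta_*^2}{\ell^2},\qquad v_k:=\mathbb E\|x^k-y^k\|^2,\qquad s:=\frac{\alpha^2\ell^2}N\le\frac1{64K}.$$
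Lemma 2.1(i) gives $\alpha^2\mathbb E\|e_k\|^2\le2su_k$ and $\alpha^2\mathbb E\|e_k'\|^2\le3s(u_k+v_k)$. Hence
$$u_{k+1}\le\Big(1+\frac1{4K}\Big)u_k-\frac{v_k}2.$$
It follows that $u_k\le2u_0$ for $k\le K$ and $\sum_{k<K}v_k\le3u_0$. By Lemma 2.1(iv),
$$\alpha^2\sum_{k<K}\mathbb E[H(x^k)^2]\le\sum_{k<K}(2v_k+4su_k)\le7u_0.$$
Also $\mathbb E\|z-x^0\|^2\le4u_0+2D^2\le6u_0$. Since $u_0\le V^2/\ell^2$, both bounds follow. □

If $\ell$ is known, the choice $\alpha=1/(8\ell)$ and $K=N=\lfloor\sqrt{T/2}\rfloor$ gives
$$\mathbb E[H(z)^2]=O\big((\ell^2D^2+\delta_*^2)/\sqrt T\big).\tag{4.1}$$

Otherwise we try guesses $2^i$ for $L$ and $2^j$ for $\ell$, and compare the results on fresh samples. This use of validation follows [3, 7], and the danger of validating distant candidates is studied in [13]. What gives the sharp bound here is the choice of run lengths and of the cutoff in Step 3.

The *score* of $x$ with $N$ samples is $\|x-\operatorname{prox}_g[x-\widehat F(x,\xi^N)]\|$, computed with a fresh batch.

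**Algorithm 2** (Restarted backward-forward algorithm with a distance cutoff)

**Initialization:** Given $x^0$ and a budget $T$, return $x^0$ if $T<9$. Otherwise let $m$ be the largest integer with $9\cdot16^m\le T$.

**Step 1.** Compute the score $h$ of $x^0$ with $16^m$ samples.

**Step 2.** For $0\le i\le j\le m$, let $z_{ij}$ be the output of $\mathrm{FBF}(2^{-i}/8,\,4^{m-j},\,4^{m-i})$.

**Step 3.** Retain $z_{ij}$ if $\|z_{ij}-x^0\|\le2^{m-j}h$, and in that case compute its score with $2^{4m-j}$ samples.

**Step 4.** Return a point $\hat x$ of smallest score among $x^0$ and the retained points.

**Theorem 4.2** (oracle complexity). *Assume (A0)–(A2). Algorithm 2 makes at most $T$ oracle calls and $O(\sqrt T)$ proximal evaluations. For an absolute constant $C$,*
$$\mathbb E[H(\hat x)^2]\le\frac{CL^2(\ell^2D^2+\delta_*^2)}{\sqrt T}\le\frac{C(\ell^4D^2+\ell^2\delta_*^2)}{\sqrt T}.$$

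*Proof.* The case $T<9$ follows from Lemma 2.1(ii). For $T\ge9$, note that $\sum_{0\le i\le j}2^{-j}=4$. Steps 1, 2 and 3 use at most $16^m$, $\frac{32}9\cdot16^m$ and $4\cdot16^m$ calls, and $O(4^m)$ proximal evaluations in total. Since $\sqrt T<12\cdot4^m$, it suffices to prove $\mathbb E[H(\hat x)^2]=O(B)$, where $B:=L^2V^24^{-m}$.

Let $e_0$ be the norm of the batch error in Step 1, so that $\mathbb Ee_0^2\le V^216^{-m}$. Let $G:=\{e_0\le3LD\}$.

Outside $G$, Lemma 2.1 gives $H(x^0)\le e_0$ and $h\le2e_0$. Since $\|\hat x-x^0\|\le2^mh$, we get $H(\hat x)\le7L2^me_0$. Thus $\mathbb E[H(\hat x)^2\mathbf 1_{G^c}]\le49B$.

On $G$ we have $h\le6LD$. Every retained point then satisfies
$$\delta(z_{ij})\le V+6L\ell D\,2^{m-j}\le7LV2^{m-j},$$
so its validation batch has conditional mean squared error at most $49B2^{-j}$. Let $e$ be the largest norm of a batch error in Steps 1 and 3. Summing over $(i,j)$ gives $\mathbb E[e^2\mathbf 1_G]\le197B$. By Lemma 2.1(iii), every computed score is within $e$ of the true residual.

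If $\ell>2^m$, then on $G$ we have $H(\hat x)\le h+e\le6LV2^{-m}+e$, and the bound follows.

If $\ell\le2^m$, take $i:=\lceil\log_2L\rceil$, $j:=\lceil\log_2\ell\rceil$ and $z:=z_{ij}$. When $z$ is retained, $H(\hat x)\le H(z)+2e$. When it is not, $H(\hat x)\le h+e<2^{j-m}\|z-x^0\|+e$. In either case,
$$H(\hat x)\le H(z)+2^{j-m}\|z-x^0\|+2e.$$
This run satisfies the hypotheses of Lemma 4.1. As $2^i<2L$ and $2^j<2\ell$, we obtain $\mathbb E[H(z)^2]\le7168B$ and $4^{j-m}\mathbb E\|z-x^0\|^2\le24B$. Hence $\mathbb E[H(\hat x)^2\mathbf 1_G]=O(B)$. □

**Remark 4.3.** A budget of order $1+L^4(\ell^2D^2+\delta_*^2)^2\tau^{-2}$ therefore suffices for tolerance $\tau$. In comparison with [8, Theorem 4.3], this bound involves no $M$, no factor $n$, no logarithm and no fourth moment, and it applies to an explicit output. At the fixed tolerances and starting points of Section 3, Algorithm 2 needs only $O(\ell^4)$ calls.

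### 4.2 A matching lower bound

A *$T$-call method* is given $g$, $x^0$ and $T$. At most $T$ times, it selects a point $x$ and either a new sample or an earlier one, and receives $f(x,\xi)$. It then returns a point $\hat x$. Its choices may be adaptive and randomized.

The proof below combines the rare-event argument of [5] with a second device. To obtain the factor $\ell^4$ with $\delta_*=0$, we hide the solution at a length scale that the method does not query.

**Theorem 4.4** (a trade-off for all methods). *Let $n=1$, $g=0$, $x^0=0$, $R\ge4$ and $c_0:=1/20000$. Consider the noise-free problem $f_R(x):=\max\{x-R,-1\}$, which has $\ell=1$ and $D=R$. Suppose that a $T$-call method achieves $\mathbb E[H(\hat x)^2]<\frac18$ on it. Then:*

(i) *For every $L\ge2$, there is a problem with $F$ monotone and $L$-Lipschitz, modulus $3L\sqrt T$, $D=0$ and $\delta_*>0$, on which*
$$\mathbb E[H(\hat x)^2]\ge c_0\frac{R^2}TL^2\delta_*^2.$$

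(ii) *For all sufficiently large $\ell$, depending on the method and on $R$, there is a problem with $F$ monotone, modulus $\ell$, $\delta_*=0$ and $D>0$, on which*
$$\mathbb E[H(\hat x)^2]\ge c_0\frac{R^2}T\ell^4D^2.$$

*Both problems have a unique solution.*

*Proof.* Since $|f_R|=1$ on $(-\infty,R-1]$, the run on $f_R$ returns $\hat x>R-1$ with probability at least $\frac78$. Let $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=p:=1/(8T)$. The first $T$ samples all vanish with probability at least $\frac78$. We couple each run below to the run on $f_R$ by using the same internal randomness.

(i) Put $\kappa:=L-1$ and
$$f(x,\xi):=f_R(x)+\frac\xi p(1+\kappa x).$$
The mean $F(x)=f_R(x)+1+\kappa x$ is strictly increasing and $L$-Lipschitz, with $F(0)=0$. The root mean square of $\mathcal L(\xi)=1+\kappa\xi/p$ is at most $1+\kappa/\sqrt p\le3L\sqrt T$, and $\delta_*^2=(1-p)/p\le8T$.

With probability at least $\frac34$, the two runs coincide and $\hat x>R-1$. In that case $H(\hat x)\ge\kappa(R-1)\ge LR/4$, so $H(\hat x)^2\ge R^2L^2\delta_*^2/(128T)$. This proves (i).

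(ii) For $\ell\ge3$ put $d:=3/\ell$ and $\kappa:=\sqrt p/d$, and define
$$\psi(x):=\max\Big\{0,\min\Big\{\frac{x-d}d,\ 1-\frac\kappa2(x-2d)\Big\}\Big\},$$
$$f(x,\xi):=f_R(x)+\psi(x)+\frac{\xi\kappa}p\max\{0,x-2d\}.$$
We may take $\mathcal L(\xi)=1+1/d+\kappa\xi/p$, whose root mean square is at most $1+2/d\le\ell$. The mean $F$ equals $-1$ on $(-\infty,d]$ and is strictly increasing on $[d,\infty)$. Both sampled mappings vanish at $2d$. Thus $x^*=2d$, $D=6/\ell$ and $\delta_*=0$.

The mappings $f(\cdot,0)$ and $f_R$ agree outside $I_\ell:=[d,\,2d(1+p^{-1/2})]$. The run on $f_R$ does not depend on $\ell$ and makes finitely many queries. Each real number lies outside $I_\ell$ for all large $\ell$. By dominated convergence, the probability that this run queries $I_\ell$ is at most $\frac18$ for all large $\ell$.

So with probability at least $\frac58$, the two runs coincide and $\hat x>R-1$. For large $\ell$ we then have
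$$H(\hat x)\ge\kappa(R-1-2d)-1\ge\frac{\kappa R}2,\qquad\text{whence}\qquad H(\hat x)^2\ge\frac{R^2\ell^2}{288T}=\frac{R^2\ell^4D^2}{10368\,T}.$$
Since $5/(8\cdot10368)>c_0$, part (ii) follows. □

**Corollary 4.5** (optimality).

(i) *For every $T\in\mathbb N$,*
$$\frac1{1250\sqrt T}\le\inf_{T\text{-call methods}}\ \sup_{\text{problems}}\ \frac{\mathbb E[H(\hat x)^2]}{\ell^4D^2+\ell^2\delta_*^2}\le\frac C{\sqrt T},$$
*where the supremum is over problems of all dimensions and moduli with $V>0$. The same holds with the denominator $L^2(\ell^2D^2+\delta_*^2)$. In that case the lower bound needs only problems with $L\le2$ and $\ell\le6\sqrt T$.*

(ii) *Let $\varphi_1,\varphi_2,\varrho$ be finite positive functions with $\varrho(T)\to0$. Suppose that for every $T$ some $T$-call method satisfies*
$$\mathbb E[H(\hat x)^2]\le\big(\varphi_1(\ell)D^2+\varphi_2(\ell)\delta_*^2\big)\varrho(T)$$
*on all one-dimensional monotone problems. Then*
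$$\liminf_{\ell\to\infty}\frac{\varphi_1(\ell)}{\ell^4}>0,\qquad\liminf_{\ell\to\infty}\frac{\varphi_2(\ell)}{\ell^2}>0.$$

*Proof.* (i) The upper bounds are Theorem 4.2. For the lower bounds, take $R:=4T^{1/4}$. If the hypothesis of Theorem 4.4 fails, both ratios are at least $1/(128\sqrt T)$ on $f_R$. Otherwise, part (ii) of that theorem bounds the first ratio below by $16c_0/\sqrt T$. Part (i), with $L=2$, does the same for the second ratio.

(ii) Take $R:=4$ and fix $T$ with $16\varphi_1(1)\varrho(T)<\frac18$. Theorem 4.4 applies, and for all large $\ell$ it gives
$$\varphi_1(\ell)\varrho(T)\ge\frac{16c_0\ell^4}T,\qquad\varphi_2(\ell)\varrho(T)\ge\frac{16c_0\ell^2}{9T^2}.\qquad\square$$

**Remark 4.6.** Corollary 4.5 concerns the returned point and guarantees that hold uniformly in $\ell$. It does not apply to methods that are also given a target tolerance or bounds on the problem constants, so it is consistent with the faster rates of [1, 11]. Nor does it bound the best iterate chosen in hindsight. The lower bounds of Section 3 do hold for the best iterate, which is the criterion in (1.3).

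## 5 Conclusion

The constant $M$ in the convergence rate of [8] can be exponential in the Lipschitz modulus, even for planar monotone problems. No stepsize rule covered by Definition 3.4 and no preset sample rate restores a polynomial bound. Restarted runs with a distance cutoff attain $(\ell^4D^2+\ell^2\delta_*^2)/\sqrt T$ under (A0)–(A2), and this is minimax optimal for methods given only a budget. Compared with the tuned bound (4.1), the worst-case cost of not knowing $\ell$ in this model is a factor of order $\ell^2$ in the mean squared residual.
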